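# Minimal Message Spaces for Social Utility Maximization with Three or More Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known mechanisms for maximizing the sum of agents' valuations under general constraints are of two kinds. Those that ask each agent for one number leave the budget unbalanced and can have inefficient equilibria. Those that avoid both defects ask agents for a price on each of their constraints.

We show that the additional messages are unnecessary. There are $N\ge3$ agents with quasi-linear utilities and concave, continuously differentiable valuations. The constraint set is compact and convex and contains the zero allocation. We require a locally Lipschitz contract that is feasible and exactly budget balanced at every message, and whose pure Nash equilibria exist and are all efficient and individually rational.

For scalar allocations, the minimal dimension of the message space is exactly $N$ for every polytope. It is also $N$ for every convex set if valuations are strongly concave. When bounds on slope and curvature are known, an explicit mechanism on bounded intervals attains this dimension, and its welfare loss never exceeds the agents' total regret. For vector allocations of total dimension $D$, strongly concave valuations and a constraint set with interior, the minimum is $D$. Finally, if allocations are scalar and equilibrium taxes must be competitive payments to a single owner, then $N+1$ numbers always suffice, and they are necessary already on a single link.

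## 1 Introduction

Rate control, multicast delivery and power allocation all ask a designer to maximize a sum of privately known valuations over a publicly known feasible set. A valuation is an entire function, so agents cannot be expected to report it. The designer instead seeks a game with short messages that achieves **full Nash implementation**: an equilibrium exists, and every equilibrium is efficient.

Sinha and Anastasopoulos (2015) gave a single construction of this kind for a broad class of linear constraints. It is individually rational and feasible at every message. Its taxes balance whenever demand is feasible, provided the constraints have non-negative coefficients and at least five agents each. An agent involved in $L_i$ constraints sends $1+L_i$ numbers. Their paper closes by proposing vector allocations, multicast and general convex sets as extensions, with a minimal message space as the aim. Later mechanisms handle routing (Farhadi et al., 2019), local message exchange (Heydaribeni and Anastasopoulos, 2019) and privately known convex constraints (Zhang and Huang, 2019). They still use separate messages for each constraint.

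At the other extreme, the scalar VCG mechanisms of Yang and Hajek (2007) and Johari and Tsitsiklis (2009) use one number per agent and have an efficient equilibrium. Without further assumptions they can also have inefficient ones, and their taxes do not balance. Thirumulanathan et al. (2016) reduce the imbalance on a single link. They remark that they know no scalar-bid mechanism with an efficient equilibrium and strong budget balance. For one unconstrained public good, balanced scalar mechanisms do exist (Groves and Ledyard, 1977; Walker, 1981).

There is reason to expect incentives to cost extra dimensions. Reichelstein and Reiter (1988) proved that implementing Walrasian allocations takes a larger message space than realizing them with obedient agents. Segal (2010) showed that the two sizes are comparable for a large class of rules. Neither result identifies the minimum for the problem above. We identify it for all linear constraints with at least three agents, and it does not depend on the number of constraints.

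Our construction has two parts. First, an agent's tariff is quoted by a neighbor, and one agent receives all payments. Second, messages beyond the range of ordinary quotes let any paying agent reach every quantity on its tariff. The ingredients have clear antecedents. Prices quoted by neighbors come from Hurwicz (1979) and Walker (1981). An agent who chooses an allocation against payment schedules appears in Bernheim and Whinston (1986). Allocation by surrogate valuations is the scalar VCG idea, used here in the coordinates of Minty (1962). We remove unwanted equilibria with continuous forms of the modulo game (Saijo, 1988) and the integer game (Maskin, 1999).

All results concern pure equilibria, $N\ge3$ quasi-linear agents with concave $C^1$ valuations, compact convex constraint sets containing $0$, and locally Lipschitz contracts. Every mechanism is fully implementing, individually rational, and feasible and strongly budget balanced at **every** message. The contributions are as follows.

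- For scalar allocations and known bounds on slope and curvature, we give an explicit mechanism with one bounded number per agent. Its welfare loss is at most total regret, so its guarantees survive rounding.
- For scalar allocations and any polytope, the minimal dimension is $N$, with no bounds on the valuations.
- For strongly concave valuations of vector allocations, the total allocation dimension $D$ suffices on any convex set. It is necessary if the set has interior.
- For scalar allocations and competitive payments to one owner, $N+1$ suffices on any convex set and is necessary on a single link.

Section 2 states the centralized problem and Section 3 defines the explicit mechanism. Sections 4 and 5 analyze it on and off equilibrium. Section 6 proves the remaining results on minimal dimension.

## 2 Motivation and Centralized Problem

### 2.1 Resource allocation problems

**Unicast transmission.** Each link $l$ imposes a constraint $\sum_i\alpha_i^lx_i\le c^l$ on the rates. The number of links can far exceed the number of agents.

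**Public goods and multicast.** A local public good adds equalities $x_i=x_j$ within each locality. Multi-rate multicast imposes $\sum_{\mathcal G}\max_{i\in\mathcal G}\alpha_i^lx_i\le c^l$, where $\mathcal G$ ranges over the groups on link $l$. With bounded rates, both feasible sets are polytopes in $x$. Our mechanisms depend only on the set, so they need no auxiliary variables.

**Shared power.** Rates on orthogonal channels with a common power budget satisfy $\sum_i\nu_i(e^{x_i}-1)\le c$. This set is convex but not polyhedral.

### 2.2 General Centralized Problem

After rescaling, each example has the form

$$V^\star=\max_{x\in\mathcal C}V(x),\qquad V(x)=\sum_{i=1}^Nv_i(x_i),\qquad \mathcal C\subset[0,1]^N. \tag{CP}$$

Allocations are scalar except in Sections 6.1 and 6.2.

### 2.3 Assumptions

**(A1)** $N\ge3$. The set $\mathcal C$ is compact and convex and contains $0$. Its projection on coordinate $i$ is $\mathcal C_i=[0,\bar x_i]$ with $\bar x_i>0$.

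We fix points $b^i\in\mathcal C$ with $b^i_i=\bar x_i$. The set $\mathcal C$ need not have an interior.

**(A2)** Each $v_i$ is concave and continuously differentiable on $[0,1]$.

The set of such profiles is $\mathcal V_0$. Valuations need not be monotone, and optimal allocations may have zero coordinates.

**(A3)** Agent $i$ has utility $v_i(x_i)-t_i$, where $t_i$ is its tax.

Sections 3–5 use one more assumption.

**(A4)** For known constants $B\ge\varepsilon>0$, every $v_i$ satisfies $|v_i'|\le B$, and $v_i(z)+\varepsilon z^2/2$ is concave.

The set of these profiles is $\mathcal V(B,\varepsilon)$.

### 2.4 KKT conditions

Let $\mathrm{Nor}(x)=\{p: p\cdot(z-x)\le0\ \ \forall z\in\mathcal C\}$, and let $\Pi$ be Euclidean projection onto $\mathcal C$. A point $x\in\mathcal C$ maximizes a differentiable concave function over $\mathcal C$ exactly when the gradient at $x$ lies in $\mathrm{Nor}(x)$. In particular, for $x\in\mathcal C$,

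$$x=\Pi(y/\varepsilon)\iff y-\varepsilon x\in\mathrm{Nor}(x). \tag{1}$$

Thus the $N$ numbers $y_i^\star=v_i'(x_i^\star)+\varepsilon x_i^\star$ determine both an optimum $x^\star$ and all marginal values at it. They take the place of the Lagrange multipliers.

## 3 Mechanism

A mechanism consists of closed boxes $\mathcal S_i\subset\mathbb R^{k_i}$, possibly unbounded, and a locally Lipschitz contract $s\mapsto(x(s),t(s))$ on $\mathcal S=\prod_i\mathcal S_i$. Its **dimension** is $\sum_ik_i$. Some regularity is needed for dimension to be meaningful (Mount and Reiter, 1974), and the Lipschitz condition excludes space-filling curves.

Payoffs are $\hat u_i(s)=v_i(x_i(s))-t_i(s)$, and NE means pure Nash equilibrium. A mechanism is **admissible** for a set $\mathcal V$ of profiles if:

1. $x(s)\in\mathcal C$ and $\sum_it_i(s)=0$ for every $s\in\mathcal S$;
2. for every $v\in\mathcal V$, an NE exists and every NE allocation solves (CP);
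3. $\hat u_i(s)\ge v_i(0)$ for all $i$ at every such NE.

**Information assumptions.** The designer knows $\mathcal C$ and $\mathcal V$, but not $v$.

We now define a mechanism for $\mathcal V(B,\varepsilon)$. Put $R=B+\varepsilon$ and $G=N(B+2\varepsilon)$. The message sets are

$$\mathcal S_1=[-R,R],\qquad \mathcal S_j=[-R,\;R+2N-1]\quad(j\ge2).$$

Agents $2,\dots,N$ form a cycle, with the index $N+1$ read as $2$. Define

$$y_1=s_1,\qquad y_j=\min\{s_{j+1},R\}\quad(j\ge2),\qquad \sigma=\sum_{j\ge2}(s_j-R)^+.$$

A message up to $R$ quotes a number for the preceding agent. Any excess over $R$ is an *objection*, and $\sigma$ is the total objection. Because $N\ge3$, each $y_j$ with $j\ge2$ depends on neither $s_j$ nor $s_1$.

### 3.1 Allocation

With no objection, the allocation is $\hat x=\Pi(y/\varepsilon)$. As $\sigma$ grows, the allocation shrinks to $0$. It then travels to $b^2$ and back, to $b^3$ and back, and so on cyclically.

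Formally, for $m\ge1$ let $j(m)\in\{2,\dots,N\}$ satisfy $j(m)\equiv m+1 \pmod{N-1}$. Set

$$x=\begin{cases}(1-\sigma)\,\hat x,&0\le\sigma\le1,\\ (1-|\sigma-2m|)\,b^{j(m)},&2m-1\le\sigma\le2m+1.\end{cases} \tag{2}$$

The formulas agree at odd integers, where $x=0$.

### 3.2 Taxes

We call $[2m-1,2m]$ a *window* of agent $j(m)$. Let $W_j$ be the union of $\{0\}$ and all windows of agent $j$. For $j\ge2$ define a tariff and a fee,

$$\varphi_j(z)=y_jz-\frac\varepsilon2z^2,\qquad f_j(\sigma)=\operatorname{dist}(\sigma,W_j).$$

The taxes are

$$t_j=\varphi_j(x_j)+2Gf_j(\sigma)\quad(j\ge2),\qquad t_1=-\sum_{j\ge2}t_j. \tag{3}$$

Each agent $j\ge2$ can move $\sigma$ into one of its own windows and pay no fee. The only value of $\sigma$ at which nobody pays a fee is $0$.

## 4 Equilibrium Results

We first compute what each agent can obtain by deviating. These amounts add up to at least $V^\star$, which forces efficiency. Existence, individual rationality and minimality follow. Write $\rho=\min\{\sigma,1\}$.

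**Lemma 4.1 (Feasibility and Strong Budget Balance).** *At every message, $x\in\mathcal C$ and $\sum_it_i=0$.*

*Proof.* Each point in (2) lies on a segment from $0$ to a point of $\mathcal C$. The taxes balance by (3). ∎

**Lemma 4.2 (Fees).** $\sum_{j\ge2}f_j(\sigma)\ge\rho$.

*Proof.* Take points of $W_2$ and $W_3$ nearest to $\sigma$. If both are $0$, then $f_2+f_3=2\sigma$. Otherwise they are at least $1$ apart, so $f_2+f_3\ge1$. ∎

Given the tariffs, define

$$g(z)=v_1(z_1)+\sum_{j\ge2}\varphi_j(z_j),\qquad U_1=\max_{\mathcal C}g,\qquad U_j=\max_{\mathcal C_j}(v_j-\varphi_j)\quad(j\ge2).$$

Evaluating each maximand at $x^\star$ gives

$$\sum_iU_i\ge V^\star\qquad\text{for all real }y_2,\dots,y_N. \tag{4}$$

**Lemma 4.3 (Best Responses).** *At every $s$, the best-response payoff of agent $j\ge2$ is $U_j$. That of agent 1 is at least $U_1+G\rho$, and equals $U_1$ if $\sigma=0$.*

*Proof.* Agent $j\ge2$ cannot change $\varphi_j$ and pays a non-negative fee, so it gets at most $U_j$. It can place $\sigma$ anywhere in an interval of length $2N-1$ contained in $[0,\infty)$. Its windows have length $1$ and period $2N-2$, and the first starts at $2j-3\le2N-3$. The interval therefore contains a whole window. On that window $f_j=0$ and $x_j$ takes every value in $\mathcal C_j$. Hence agent $j$ attains $U_j$.

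Agent 1 affects neither $\sigma$ nor the tariffs, and its payoff is $g(x)+2G\sum_jf_j(\sigma)$. When $\sigma=0$ this is at most $U_1$. Let $z$ maximize $g$ on $\mathcal C$, and let agent 1 send

$$s_1'=v_1'(z_1)+\varepsilon z_1\in[-R,R]. \tag{5}$$

The new vector $y'$ satisfies $y'-\varepsilon z=\nabla g(z)\in\mathrm{Nor}(z)$, so $\hat x=z$ by (1). By (2), the resulting allocation is within $\rho$ of $z$ in each coordinate. Each partial derivative of $g$ is bounded in absolute value by $B+2\varepsilon$. Using Lemma 4.2, the payoff is at least $U_1-G\rho+2G\rho$. ∎

Let $r_i(s)=\max_{s_i'}\hat u_i(s_i',s_{-i})-\hat u_i(s)$ be the **regret** of agent $i$.

**Lemma 4.4 (Efficiency).** *At every message,*

$$V^\star-V(x(s))+G\rho\;\le\;\sum_ir_i(s). \tag{6}$$

*In particular, every NE has $\sigma=0$ and an optimal allocation.*

*Proof.* By Lemma 4.3 and (4), the best-response payoffs sum to at least $V^\star+G\rho$. By budget balance, the actual payoffs sum to $V(x(s))$. At an NE the right side of (6) vanishes, and feasibility gives $V(x(s))\le V^\star$. ∎

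**Lemma 4.5 (Existence).** *An NE exists.*

*Proof.* The numbers $y_i^\star=v_i'(x_i^\star)+\varepsilon x_i^\star$ lie in $[-R,R]$. Take $s_1=y_1^\star$ and $s_{j+1}=y_j^\star$ for $j\ge2$. Then $\sigma=0$, and $x=x^\star$ by (1).

By (A4), $v_j-\varphi_j$ is concave, and its derivative vanishes at $x_j^\star$. Agent $j$ therefore gets $U_j$. The function $g$ is concave and $\nabla g(x^\star)=\nabla V(x^\star)\in\mathrm{Nor}(x^\star)$, so agent 1 gets $U_1$. By Lemma 4.3 nobody can improve. ∎

**Lemma 4.6 (Individual Rationality).** *Against any $s_{-i}$, agent $i$ can obtain at least $v_i(0)$.*

*Proof.* All tariffs vanish at $0$, so $U_i\ge v_i(0)$. Apply Lemma 4.3. ∎

**Lemma 4.7 (Lower Bound).** *Every mechanism admissible for $\mathcal V(B,\varepsilon)$ has $k_i\ge1$ for all $i$.*

*Proof.* If every valuation is $-\varepsilon z^2/2$, the unique optimum is $0$. If $v_i$ alone is changed to $\varepsilon z-\varepsilon z^2/2$, a small move from $0$ toward $b^i$ raises welfare. If agent $i$ had only one message, these two games would have the same NE, a contradiction. ∎

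**Theorem 4.8 (Full Implementation).** *Under (A1)–(A4), the mechanism (2)–(3) is admissible and satisfies (6) at every message. Each agent sends one number from a compact interval, and no admissible mechanism has smaller dimension.*

*Proof.* The contract is Lipschitz because $\Pi$ and the distance functions are. The rest is Lemmas 4.1 and 4.4–4.7. ∎

## 5 Off-equilibrium Results

A single real number would be no saving if it had to be sent with enormous precision. We show that moderate precision suffices. We then give a process that approaches equilibrium without any agent knowing another's valuation.

### 5.1 Finite precision

A *$\delta$-equilibrium* is a message profile at which no agent can gain more than $\delta$.

**Lemma 5.1 (Rounding).** *Assume (A1)–(A4) and $0<\delta\le1$. Each agent can be restricted to messages of*

$$\log_2(1/\delta)+O\big(\log[N(1+B)(1+1/\varepsilon)]\big)$$

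*bits so that the finite game has a $\delta$-equilibrium, and each of its $\delta$-equilibria loses at most $2N\delta$ of welfare. The implied constant is absolute.*

*Proof.* Change every message by at most $\eta$. Then $\sigma$ changes by at most $N\eta$, and each coordinate of $x$ by at most $N(1+1/\varepsilon)\eta$. Each payoff changes by at most $\Lambda\eta$, where

$$\Lambda=N+GN(1+1/\varepsilon)+2GN^2.$$

Restrict each agent to an $\eta$-net of its interval, with $\eta=\delta/(2\Lambda)$. This needs at most $1+(R+N)/\eta$ points. Rounding an NE gives a $\delta$-equilibrium. Conversely, a $\delta$-equilibrium of the finite game has $r_i\le\delta+\Lambda\eta$ in the original game. Apply (6). ∎

### 5.2 An adjustment process

Suppose that $v_j(z)+\varepsilon z^2$ is concave for $j\ge2$. The designer can ensure this by halving $\varepsilon$. Start from $y_2=\dots=y_N=0$, with no objections, and repeat the following steps.

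1. Agent 1 sends its best response (5), producing the allocation $x$.
2. Each agent $j\ge2$ tells agent $j+1$ its demand $\zeta_j=\arg\max_{\mathcal C_j}(v_j-\varphi_j)$.
3. Agent $j+1$ replaces $y_j$ by $y_j+\frac\varepsilon2(\zeta_j-x_j)$, truncated to $[-R,R]$.

We assume that agents follow these steps. No claim is made about strategic behavior during the process.

**Lemma 5.2 (Convergence).** *After $n\ge1$ updates and agent 1's response, total regret and welfare loss are each at most $4NR^2/(\varepsilon\sqrt n)$.*

*Proof.* Let $\Psi(y_2,\dots,y_N)=\sum_iU_i$. Up to the sign of its argument, each $U_i$ is the conjugate of an $\varepsilon$-strongly convex function. (For $U_1$, first maximize over $z_1$.) Hence $\Psi$ is convex, and its gradient $(x_j-\zeta_j)_{j\ge2}$ is Lipschitz with constant $L=2/\varepsilon$. By (4) and Lemma 4.5, its minimum over $\mathbb R^{N-1}$ is $V^\star$ and is attained in $[-R,R]^{N-1}$.

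The process is projected gradient descent with step $1/L$. After $n$ steps from distance $d$ to a minimizer, this method has error at most $Ld^2/(2n)$ (Beck and Teboulle, 2009, Theorem 3.1). Thus

$$\|\nabla\Psi\|^2\le2L(\Psi-V^\star)\le\frac{4NR^2}{\varepsilon^2n}.$$

Finally, $r_1=0$ and $r_j\le2R|x_j-\zeta_j|$. Total regret is therefore at most $2R\sqrt N\,\|\nabla\Psi\|$, and (6) bounds the welfare loss. ∎

## 6 Generalizations

We now drop (A4). We first reduce the design problem to a local one, and then solve the local problem in three settings. The mechanisms of this section use unbounded messages, and best responses need not exist off equilibrium. Their purpose is to determine the minimal dimension.

### 6.1 Combining local mechanisms

Here we allow $x_i\in[0,1]^{d_i}$. The set $\mathcal C\subset[0,1]^D$, with $D=\sum_id_i$, is compact and convex and contains $0$. Valuations are concave and $C^1$.

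Fix $k_1,\dots,k_N\ge1$. Consider a compact box $Q=\prod_iQ_i$ with $Q_i\subset\mathbb R^{k_i}$, a Lipschitz allocation $\xi:Q\to\mathcal C$, and Lipschitz tariffs $\varphi_i:\mathcal C\times Q_{-i}\to\mathbb R$. Write

$$\Phi(z,s)=\sum_i\varphi_i(z,s_{-i}),\qquad\Delta(s)=\Phi(\xi(s),s).$$

These data form a **chart** if the following hold on $Q$.

- **(C1)** $\Delta(s)\le0$, and $\varphi_i(0,s_{-i})\le0$ for all $i$.
- **(C2)** If $\Delta(s)=0$ and $x=\xi(s)$, then $\limsup_{\alpha\downarrow0}\Phi(x+\alpha(z-x),s)/\alpha\le0$ for all $z\in\mathcal C$.

A point $s\in Q$ **supports** $v$ if $\Delta(s)=0$ and, for every $i$, $\xi(s)$ maximizes $v_i(z_i)-\varphi_i(z,s_{-i})$ over $z\in\mathcal C$.

**Lemma 6.1 (Gluing).** *Take countably many charts with the same $k_1,\dots,k_N$. Suppose every $v\in\mathcal V$ is supported by a point of one of them. Then there is a mechanism with $\mathcal S_i=\mathbb R^{k_i}$ that is admissible for $\mathcal V$. Its NE outcomes are exactly the outcomes $x=\xi(s)$, $t_i=\varphi_i(x,s_{-i})$ at supporting points.*

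*Proof.* Number the charts. For each $i$, translate $Q_i^1,Q_i^2,\dots$ along the first coordinate so that they lie in increasing order, at distance at least $1$ from each other, where that coordinate is non-negative. Choose a Lipschitz curve $\gamma:\mathbb R\to\mathcal C$ with $\gamma((-\infty,-1])$ dense in $\mathcal C$. Joining a dense sequence by segments gives such a curve.

*Step 1: unilateral deviations from a chart.* Let $A_i^n=\mathbb R^{k_i}\times Q_{-i}^n$. Since $N\ge3$, sets with different $n$ are disjoint. For $i\ne j$ we have $A_i^n\cap A_j^n=Q^n$.

For $s\in A_i^n$, let $\bar s$ be the nearest point of $Q^n$, let $\beta=\min\{1,\|s-\bar s\|\}$, and let $s_{i,1}$ be the first coordinate of $s_i$. Using chart $n$, put

$$x=(1-\beta)\xi(\bar s)+\beta\gamma(s_{i,1}),\qquad \tilde t_j=\varphi_j(x,\bar s_{-j})-\frac{(1-\beta)\Delta(\bar s)}N\quad\text{for all }j,$$

$$t_i=\tilde t_i,\qquad t_j=\tilde t_j-\frac1{N-1}\sum_l\tilde t_l\quad(j\ne i).$$

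This outcome is feasible and balanced. On $Q^n$ we have $\sum_l\tilde t_l=0$, so the definitions for different $i$ agree there.

The outcome is Lipschitz on each $A_i^n$. If $s\in A_i^n$ and $s'\in A_j^n$ with $i\ne j$, each step of the path $s,\bar s,\bar s',s'$ has length at most $\|s-s'\|$. Hence the outcome is Lipschitz on $\bigcup_iA_i^n$.

*Step 2: rewards away from the charts.* For $n\ge1$ let

$$P_i^n=\Big\{s:\ s_i=(-n-1,0,\dots,0),\ \ \|s_{-i}\|\le n,\ \ \operatorname{dist}\Big(s_{-i},\bigcup_lQ_{-i}^l\Big)\ge\frac1n\Big\}.$$

These compact sets are pairwise disjoint, because a point of $P_i^n\cap P_j^m$ with $i\ne j$ would give both $n+1\le m$ and $m+1\le n$. The distance condition separates $P_i^n$ from every $A_i^l$. The negative first coordinate separates it from every $A_j^l$ with $j\ne i$. On $P_i^n$ set $x=0$, $t_i=-n$, and $t_j=n/(N-1)$ for $j\ne i$.

*Step 3: extension.* The sets $A_i^n$ and $P_i^n$ form a locally finite family. We have therefore defined a locally Lipschitz map on a closed set. Extend it on each ball by the Lipschitz extension theorem, and combine the extensions with a smooth partition of unity. Then project onto the closed convex set $\mathcal C\times\{t:\sum_it_i=0\}$. The resulting contract is locally Lipschitz, feasible and balanced everywhere, and keeps the prescribed values.

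*Step 4: equilibria.* Suppose $s$ lies in no $Q^n$. By the intersection properties in Step 1, some agent $i$ has $s_{-i}$ outside the closed set $\bigcup_lQ_{-i}^l$. That agent can reach $P_i^n$ and obtain $v_i(0)+n$ for all large $n$. So $s$ is not an NE.

Suppose $s\in Q^n$. Deviations by $i$ stay in $A_i^n$, where $t_i\ge\varphi_i(x,s_{-i})$ by (C1). For $s_{i,1}\le-1$ equality holds, and $x$ runs through a dense subset of $\mathcal C$. The supremum of agent $i$'s payoff is thus

$$\max_{z\in\mathcal C}\big[v_i(z_i)-\varphi_i(z,s_{-i})\big].$$

Its present payoff is $v_i(\xi_i(s))-\varphi_i(\xi(s),s_{-i})+\Delta(s)/N$. Since $\Delta\le0$, the point $s$ is an NE exactly when it supports $v$.

At such a point, comparison with $z=0$ gives individual rationality. For efficiency, let $x=\xi(s)$, $z\in\mathcal C$ and $z_\alpha=x+\alpha(z-x)$. Concavity and the sum of the agents' optimality conditions give

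$$\alpha\,(V(z)-V(x))\le V(z_\alpha)-V(x)\le\Phi(z_\alpha,s).$$

By (C2), $V(z)\le V(x)$. ∎

One kind of chart will be used repeatedly. Choose an agent $o$, the *collector*. Give each $j\ne o$ a tariff that vanishes at $0$ and depends on neither $s_j$ nor $s_o$, and set $\varphi_o=-\sum_{j\ne o}\varphi_j$. Then $\Phi\equiv0$, so any Lipschitz $\xi$ completes a chart.

If $\varphi_j=p_j(s)z_j$ for all $j\ne o$, we call this a **price chart**. Let $x^\star$ be optimal and $p^\star=\nabla V(x^\star)$. By the KKT conditions, a price chart supports $v$ at any point where

$$\xi(s)=x^\star\quad\text{and}\quad p_j(s)=p_j^\star\ \text{ for all }j\ne o. \tag{7}$$

### 6.2 Vector allocations and unknown curvature

Let $\mathcal V_{\rm sc}$ consist of the $C^1$ profiles for which all $v_i(z_i)+\varepsilon\|z_i\|^2/2$ are concave for some $\varepsilon>0$. The designer does not know $\varepsilon$.

**Lemma 6.2 (Strong Concavity).** *There is a mechanism of dimension $D$ that is admissible for $\mathcal V_{\rm sc}$. If $\mathcal C$ has non-empty interior, no smaller dimension is possible.*

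*Proof.* Take $k_1=d_1$ and $k_{j+1}=d_j$ along the cycle $2,\dots,N$. Put $y_1=s_1$ and $y_j=s_{j+1}$. Chart $n$ has $Q=[-n,n]^D$, collector 1, and

$$\xi=\Pi(ny),\qquad\varphi_j=y_j\cdot z_j-\frac{\|z_j\|^2}{2n}\quad(j\ge2).$$

Given $v$, take $n$ so large that $y=\nabla V(x^\star)+x^\star/n$ has all coordinates in $[-n,n]$ and every $v_j-\varphi_j$, $j\ge2$, is concave. By (1), $\xi=x^\star$. The gradient of $v_j-\varphi_j$ vanishes at $x_j^\star$. The concave function $v_1-\varphi_1$ has gradient $\nabla V(x^\star)$ at $x^\star$. So this point supports $v$, and Lemma 6.1 applies.

Conversely, each $w\in\mathcal C$ is the unique optimum for $v_i=-\|z_i-w_i\|^2$. The allocation map must therefore be onto $\mathcal C$. A locally Lipschitz image of a subset of $\mathbb R^K$ has measure zero in $\mathbb R^D$ when $K<D$. ∎

### 6.3 Linear constraints

We return to scalar allocations. A concave tariff cannot support a valuation that has no curvature near the optimum. For polytopes we use the faces instead.

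**Lemma 6.3 (Polytopes).** *If $\mathcal C$ is a polytope, there is a mechanism with $\mathcal S_i=\mathbb R$ for all $i$ that is admissible for $\mathcal V_0$.*

*Proof.* Given $v$, choose an optimum $x^\star$, taking $x^\star=0$ whenever $0$ is optimal. Let $p^\star=\nabla V(x^\star)$. We find a supporting chart in a countable family that depends only on $\mathcal C$.

If $p^\star=0$, use zero tariffs and $\xi=\Pi$ on $[0,1]^N$. Otherwise let $F$ be the face containing $x^\star$ in its relative interior. Let $P$ be the orthogonal complement of the directions of $F$, and let $\ell=\dim P=N-\dim F$. Then $p^\star\in P$, so $\ell\ge1$.

Cases 1–3 use price charts on $[-n,n]^N$. In each, $N-\ell$ agents who quote no price report affine coordinates of a point in the affine hull of $F$, and $\xi$ is the projection of that point onto $F$. For large $n$, some point of the chart satisfies (7).

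*Case 1: $\ell=N$.* Here $F$ is a vertex. Take collector 1 and $p_j=s_{j+1}$ along the cycle $2,\dots,N$.

*Case 2: $2\le\ell<N$.* Choose a set $I$ of $\ell$ agents such that $(p_i)_{i\in I}$ are linear coordinates on $P$. Arrange $I$ in a cycle, and let each member quote the price of its predecessor. This determines $p(s)\in P$, and no agent affects its own price. Any agent outside $I$ can be the collector.

*Case 3: $P$ is spanned by a vector $a$ with some $a_i=0$.* Put $p(s)=s_ia$, and let any other agent be the collector.

*Case 4: $P$ is spanned by a unit vector $a$ with no zero coordinate.* No coordinate is constant on $F$, so $x_i^\star>0$ for all $i$. By our choice of $x^\star$, it follows that $V(x^\star)>V(0)$.

Choose the sign of $a$ so that $p^\star=\lambda^\star a$ with $\lambda^\star>0$. Let $c$ be the value of $a\cdot z$ on $F$. Then $a\in\mathrm{Nor}(z)$ for all $z\in F$. Define

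$$\lambda(s)=\frac{\sum_is_i-c}N,\qquad\xi_i(s)=\frac{s_i-\lambda(s)}{a_i},$$

$$\psi_i(z_i,s_{-i})=\frac{a_iz_i\big(\sum_{j\ne i}s_j-c\big)+\frac12(a_iz_i)^2}{N-1}.$$

Then $a\cdot\xi(s)=c$. The function $\psi_i$ is convex in $z_i$, with derivative $\lambda(s)a_i$ at $\xi_i(s)$. The point $s_i^\star=a_ix_i^\star+\lambda^\star$ gives $\xi=x^\star$ and $\lambda=\lambda^\star$.

We balance these tariffs as in Groves and Loeb (1975). The sum $\sum_i\psi_i(\xi_i(s),s_{-i})$ is a polynomial of degree at most two in $s$. Since $N\ge3$, every monomial omits some agent. So the sum can be written as $\sum_iH_i(s_{-i})$, and we fix one such decomposition for each $(F,a)$.

For a rational vector $\tau$ with $\sum_i\tau_i=0$, let $\chi_i=\psi_i-H_i+\tau_i$. Then $\sum_i\chi_i(\xi_i(s),s_{-i})=0$ for all $s$. Because $V(x^\star)>V(0)$, we can choose $\tau$ so that

$$v_i(x_i^\star)-\chi_i(x_i^\star,s_{-i}^\star)>v_i(0)\quad\text{for all }i. \tag{8}$$

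Choose an integer $M$ with $M\ge\max|v_i'|$ and $Mx_i^\star>\chi_i(x_i^\star,s_{-i}^\star)$ for all $i$. Set

$$\varphi_i(z,s_{-i})=\min\{\chi_i(z_i,s_{-i}),\,Mz_i\}.$$

Choose a rational box $Q$ around $s^\star$ on which $\lambda(s)>0$, $\xi(s)\in F$ and $\chi_i(\xi_i(s),s_{-i})<M\xi_i(s)$ for all $i$.

On $Q$ we have $\Delta=0$ and $\varphi_i(0,\cdot)\le0$, which is (C1). The gradient of $\Phi(\cdot,s)$ at $\xi(s)$ is $\lambda(s)a\in\mathrm{Nor}(\xi(s))$, which gives (C2).

At $s^\star$, the function $v_i-\chi_i$ is concave with derivative zero at $x_i^\star$. Also $v_i(z_i)-Mz_i\le v_i(0)$. By (8), $x_i^\star$ maximizes the larger of these two functions, which is $v_i-\varphi_i$. So $s^\star$ supports $v$.

There are finitely many faces and countably many choices of $n,\tau,M$ and $Q$. Lemma 6.1 completes the proof. ∎

### 6.4 Competitive taxes

At the equilibrium of Lemma 4.5, agent $j\ge2$ pays $v_j'(x_j^\star)x_j^\star+\varepsilon(x_j^\star)^2/2$. This is close to a linear price when $\varepsilon$ is small. We now determine the cost of insisting on exactly linear prices.

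Regard agent 1 as the owner of the resource. An outcome $(x,t)$ is **competitive** if there are prices $q_2,\dots,q_N$ such that:

- $t_j=q_jx_j$ for $j\ge2$, and $t_1=-\sum_{j\ge2}t_j$;
- each $x_j$ with $j\ge2$ maximizes $v_j(z)-q_jz$ over $\mathcal C_j$;
- $x$ maximizes $v_1(z_1)+\sum_{j\ge2}q_jz_j$ over $\mathcal C$.

**Lemma 6.4 (Sufficiency of $N+1$).** *For every $\mathcal C$ satisfying (A1), there is a mechanism of dimension $N+1$ that is admissible for $\mathcal V_0$ and has only competitive NE outcomes.*

*Proof.* Take $k_N=2$ and $k_i=1$ otherwise. Let $x^\star$ be optimal and $p^\star=\nabla V(x^\star)$. Let $\mathcal C^\perp$ be the orthogonal complement of the span of $\mathcal C$.

*Case 1: $p^\star\in\mathcal C^\perp$.* Let $P'$ be the projection of $\mathcal C^\perp$ on coordinates $2,\dots,N$, and let $\ell=\dim P'\le N-\dim\mathcal C$. We use price charts on $[-n,n]^{N+1}$ with collector 1. Agent $N$ uses its first coordinate for any price quote.

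If $\ell=0$, all prices are zero. If $\ell\ge2$, a cycle of $\ell$ agents among $2,\dots,N$ quotes coordinates on $P'$, as in Case 2 of Lemma 6.3. If $P'$ is spanned by one vector $a\ne0$, put $p_2=a_2s_3$ and $p_j=a_js_2$ for $j\ge3$.

In each case at least $\dim\mathcal C$ message coordinates remain. They specify a point of the span of $\mathcal C$, and $\xi$ is its projection onto $\mathcal C$. Condition (7) can be met for large $n$. Every supporting point has a competitive outcome by definition.

*Case 2: $p^\star\notin\mathcal C^\perp$.* Let $h(p)=\max_{z\in\mathcal C}p\cdot z$, and fix $\theta$ in the relative interior of $\mathcal C$. The continuous function $\Gamma(p)=h(p)-p\cdot\theta$ is positive outside $\mathcal C^\perp$.

Make the invertible linear change of variables $s\leftrightarrow(q,w)\in\mathbb R\times\mathbb R^N$ given by

$$q=\sum_{i<N}s_i,\qquad w_i=\frac{s_i-s_{N-1}}{2N}\quad(i\le N-2),\qquad(w_{N-1},w_N)=s_N.$$

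The map $p(w)=w-\Pi(w)$ is 1-Lipschitz and satisfies $p(w)\cdot\Pi(w)=h(p(w))$. Define the discrepancy $e(s)=q-p_N(w)$.

If an agent $i<N$ raises $s_i$ by $\alpha>0$, then $q$ rises by $\alpha$ and $w$ moves by at most $\alpha/2$. So $e$ rises by at least $\alpha/2$. Exactly one value of $s_i$ therefore makes $e=0$. That value is a Lipschitz function of $s_{-i}$ and lies within $2|e(s)|$ of the actual message. Let $p^i(s_{-i})$ be the vector $p(w)$ computed at that value. Then

$$\|p^i-p(w)\|\le|e(s)|. \tag{9}$$

For a positive integer $\kappa$, define

$$\varphi_1=p_1^1z_1-h(p^1),\qquad\varphi_j=p_j^jz_j\quad(1<j<N),\qquad\varphi_N=qz_N,$$

$$\xi=(1-\kappa|e|)\,\Pi(w)+\kappa|e|\,\theta.$$

No tariff depends on its own agent's message, and all tariffs are non-positive at $0$. The function $h$ is $\sqrt N$-Lipschitz. Writing $p=p(w)$, (9) gives

$$\big|\Phi(z,s)-(p\cdot z-h(p))\big|\le2N|e|\qquad(z\in\mathcal C). \tag{10}$$

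Let $s^\star$ correspond to $(q,w)=(p_N^\star,\,x^\star+p^\star)$. There $e=0$, $\xi=x^\star$ and $p=p^\star$. Choose $\kappa>2N/\Gamma(p^\star)$, and a rational box around $s^\star$ on which $\kappa|e|\le1$ and $\kappa\Gamma(p)>2N$. On this box $\xi\in\mathcal C$, and (10) gives

$$\Delta\le|e|\,(2N-\kappa\Gamma(p)).$$

Hence $\Delta<0$ when $e\ne0$. When $e=0$, (10) gives $\Delta=0$ and $\Phi(\cdot,s)\le0$ on $\mathcal C$. This is therefore a chart, and $s^\star$ supports $v$.

At any supporting point, for any profile, $e=0$. Each $x_i$ then maximizes $v_i(z)-p_iz$, and $x$ maximizes $p\cdot z$. Adding the last condition to that of agent 1 shows that the outcome is competitive with $q_j=p_j$.

Only countably many charts were used, so Lemma 6.1 applies. ∎

The converse follows the idea of Reichelstein and Reiter (1988): some message must move the price, yet no agent may move its own. Our proof needs no smoothness of the set of equilibria.

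**Lemma 6.5 (Necessity of $N+1$).** *Let $\mathcal C=\{z\ge0:\sum_iz_i\le1\}$. A mechanism that is admissible for $\mathcal V(3,1)$ and has only competitive NE outcomes has dimension at least $N+1$.*

*Proof.* Otherwise all $k_i=1$, by Lemma 4.7. For $a>0$ with $\sum_ia_i=1$ and for $\lambda\in(1,2)$, consider

$$v_i^{a,\lambda}(z)=\lambda z-\tfrac12(z-a_i)^2.$$

This profile lies in $\mathcal V(3,1)$, and its unique optimum is $a$. Since $0<a_j<1$, all competitive prices equal $\lambda$. Equilibrium taxes are thus $t_i=\lambda(a_i-\omega_i)$, where $\omega=(1,0,\dots,0)$.

Let $E$ be the set of messages that are NE for some such profile. Put $\lambda(s)=t_2(s)/x_2(s)$, and let $\Omega$ be the relatively open set on which $x(s)>0$ and $1<\lambda(s)<2$. A point $s\in\Omega$ lies in $E$ exactly when $\sum_ix_i(s)=1$ and $s$ is an NE for $v^{x(s),\lambda(s)}$. So $E$ is a relatively closed subset of $\Omega$. The locally Lipschitz map $T=(x_1,\dots,x_{N-1},\lambda)$ sends $E$ onto a non-empty open subset of $\mathbb R^N$.

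Let $s,s'\in E$ differ only in coordinate $i$, with values $(x,\lambda)$ and $(x',\lambda')$. The two equilibrium conditions of agent $i$ read

$$(\lambda'-\lambda)(x_i'-\omega_i)\ge-\tfrac12(x_i'-x_i)^2,\qquad(\lambda-\lambda')(x_i-\omega_i)\ge-\tfrac12(x_i'-x_i)^2.$$

The numbers $x_i-\omega_i$ and $x_i'-\omega_i$ are non-zero and have the same sign. Hence

$$|\lambda'-\lambda|=O(\|s'-s\|^2)\qquad\text{as }s'\to s. \tag{11}$$

A subset of a line has at most countably many isolated points. By Fubini's theorem, almost every $s\in E$ is therefore a limit of other points of $E$ along each coordinate direction. By Rademacher's theorem, $T$ is differentiable almost everywhere. At a point with both properties, (11) gives $\nabla\lambda=0$, and so $\det DT=0$.

The area formula bounds the measure of $T(E)$ by $\int_E|\det DT|$ (Evans and Gariepy, 1992, Chapter 3). So $T(E)$ has measure zero, a contradiction. ∎

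**Theorem 6.6 (Minimal Message Spaces).** *Let $N\ge3$ agents have quasi-linear utilities and concave $C^1$ valuations. Let $\mathcal C$ be compact and convex, contain $0$, and allow each agent a non-zero allocation.*

1. *For scalar allocations and any polytope $\mathcal C$, the minimal dimension of a mechanism admissible for $\mathcal V_0$ is exactly $N$.*
2. *For scalar allocations and any $\mathcal C$, the minimal dimension for $\mathcal V_{\rm sc}$ is exactly $N$. For vector allocations it is at most $D$, with equality if $\mathcal C$ has non-empty interior.*
3. *For scalar allocations and any $\mathcal C$, dimension $N+1$ suffices for $\mathcal V_0$ with all NE outcomes competitive. Under this requirement, $N+1$ is necessary on a single link.*

*Proof.* The upper bounds are Lemmas 6.2–6.4. The lower bounds are Lemmas 4.7, 6.2 and 6.5, since $\mathcal V(3,1)\subset\mathcal V_{\rm sc}\subset\mathcal V_0$ in the scalar case. ∎

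Some questions remain open. For scalar allocations on a non-polyhedral set, with the full class $\mathcal V_0$ and unrestricted taxes, the theorem shows only that the minimum is $N$ or $N+1$. We have not treated two agents or mixed equilibria. Our mechanisms also give agents different roles, and we do not know whether an anonymous mechanism can attain the same dimension.
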